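# Optimal Rate Region for Interactive Multi-server Secure Aggregation over Undirected and Local-Broadcast Networks with Bounded Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server secure aggregation, each of $U$ servers collects masked inputs from its own users and must obtain the sum of all inputs while learning nothing else. For $V$ users per server and $T$ colluding users, Li et al. found the optimal source key rate $\min\{U+V+T-2,\,UV-1\}$. Their servers broadcast once to all other servers and do not collude with one another.

We allow any number of rounds on a fixed schedule, coalitions of honest-but-curious servers, unequal clusters, and any connected server network of undirected or local-broadcast type. Over every finite field, we determine the optimal communication and key rate region whenever $T\le\sum_{u\notin\mathcal C}(V_u-1)$ for every coalition $\mathcal C$, where server $u$ has $V_u$ users. The region is given by a linear program over rooted spanning trees. For the two fully connected networks, with equal clusters and any $S<U$ colluding servers, we determine the region for every $T$.

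For equal clusters, non-colluding servers and $T\le(U-1)(V-1)$, a ring of point-to-point links has optimal source key rate $V+T+1-2/U$, which is bounded in $U$. Under the same assumptions, a line of five broadcasting servers has a strict tradeoff between communication and key. The key construction is explicit.

## I. Introduction

Federated learning trains a model by repeatedly adding up updates that users compute on their own data. A single update can disclose that data, so secure aggregation [1] is used to release the sum and nothing more.

The information-theoretic study of secure aggregation asks how much communication and randomness perfect security requires. With one server and $K$ users, the users' keys must be generated from a source key of $K-1$ symbols per input symbol [2]. Less can suffice when no party sees all user messages. This has been shown for hierarchical networks [3], which have also been studied with colluding relays [4], and for computing neighborhood sums on regular graphs [5].

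Li, Zhang, Wan, Sun, Ji and Caire [6] introduced the multi-server problem. It has $U\ge3$ servers with $V$ users each, and every server broadcasts one message to all the others. Against one server colluding with $T$ users, they obtained the optimal region

$$R_X\ge1,\quad R_Y\ge1,\quad R_Z\ge1,\quad R_{Z_\Sigma}\ge\min\{U+V+T-2,\;UV-1\}\tag{1}$$

for the user, server, individual key and source key rates. They left partially connected server networks and explicit key constructions open. Li, Zhang, He and Caire [7] later treated unequal clusters and arbitrary families of protected and colluding user sets, with an exact key rate in most regimes. They too assume a single full broadcast and no collusion between servers.

In a partially connected network, servers must relay for each other over several rounds. The designer then controls what each server sees, and a converse must cover every interactive, possibly nonlinear, way of moving information. The closest results of this kind concern parties that supply their own randomness. Data, Prabhakaran and Prabhakaran [8] bound the randomness of three-party protocols by the entropy of views. Kerenidis, Rosén and Urrutia [9] show that private parity among $k$ players on a fixed schedule needs at least $1-2/k$ random bits per coordinate, and the same fraction appears in our point-to-point formulas. Sun [10] determines the communication and total randomness of interactive secure summation. Without security, the servers' task is All-Reduce, for which Zhou and Sun [11] analyze time sharing over reduce-and-broadcast trees. Our scheme has this standard two-phase form.

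This paper determines how the source key rate depends on the server network. The main step concerns undirected and local-broadcast networks. From an arbitrary protocol on such a network, we extract one distribution on spanning trees that exposes no more entropy than the protocol does, on all sets of channels simultaneously.

### A. Summary of Contributions

- Theorem 1 gives the optimal region for every connected undirected or local-broadcast network, with unequal clusters and any family of server coalitions covering all servers. It requires that $T$ users can be chosen outside each coalition without exhausting a cluster. In the setting of [6], this condition is $T\le(U-1)(V-1)$.
- Theorem 2 covers every $T$ on the fully connected networks, for equal clusters and any $S<U$ colluding servers. It contains (1) and shows that interaction cannot improve (1) under full broadcast. Proposition 1 gives the key rate of every connected local-broadcast network to within one, for every $T$.
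- The key construction is deterministic and works over every field, at the price of long inputs.

As in [6], all inputs are protected. We do not treat the partial protection requirements of [7].

*Notation.* We write $[n]=\{1,\dots,n\}$. For random variables, $A_{\mathcal I}=\{A_i\}_{i\in\mathcal I}$. For a real vector, $x(\mathcal I)=\sum_{i\in\mathcal I}x_i$. Entropies are in $q$-ary units.

## II. Problem Formulation

There are $U\ge2$ servers. Server $u$ has the cluster of users $(u,v)$, $v\in[V_u]$, where $V_u\ge1$. Let $\mathcal K$ be the set of all $K$ users. For $\mathcal C\subseteq[U]$, let $\mathcal K_{\mathcal C}$ be the set of users of the servers in $\mathcal C$, and let $K_{\mathcal C}=|\mathcal K_{\mathcal C}|$.

The inputs $W=\{W_i\}_{i\in\mathcal K}$ are independent and uniform on $\mathbb F_q^L$, and $W_\Sigma=\sum_iW_i$. A source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols is independent of $W$. User $i$ holds a key $Z_i$ of $L_Z$ symbols, which is a function of $Z_\Sigma$. In the first hop it sends its server a message $X_i$ of $L_X$ symbols, which is a function of $(W_i,Z_i)$. There is no other randomness.

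The second hop uses a finite set $\mathcal E$ of error-free channels. Channel $e$ has a nonempty set of senders $\mathcal S_e$ and a set of listeners $\mathcal L_e$, with $\mathcal S_e\subseteq\mathcal L_e\subseteq[U]$. A message on $e$ is seen by exactly the servers in $\mathcal L_e$. The channels heard by a set $\mathcal C$ of servers are

$$\mathcal E_{\mathcal C}=\{e:\mathcal L_e\cap\mathcal C\ne\emptyset\}.$$

All networks are assumed *connected*: every server can reach every other through a sequence of channels. We consider two types.

- In an **undirected network**, $\mathcal S_e=\mathcal L_e$ for all $e$, so the network is a hypergraph. It is *point-to-point* if every channel has two members.
- In a **local-broadcast network**, $\mathcal E=[U]$ and $\mathcal S_u=\{u\}$. The listener sets are arbitrary and need not be symmetric. *Full broadcast* is the case $\mathcal L_u=[U]$ for all $u$.

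A protocol has a finite schedule $(u_j,e_j,\ell_j)_{j\in[J]}$, fixed in advance, with $u_j\in\mathcal S_{e_j}$. In step $j$, server $u_j$ sends $M_j\in\mathbb F_q^{\ell_j}$ on channel $e_j$. This message is an arbitrary function of the messages of its own users and the earlier messages on $\mathcal E_{\{u_j\}}$. Let $Y_{\mathcal F}$ denote all messages on the channels in $\mathcal F\subseteq\mathcal E$. The view of $\mathcal C$ is $O_{\mathcal C}=(X_{\mathcal K_{\mathcal C}},Y_{\mathcal E_{\mathcal C}})$.

The possible server coalitions form a family $\mathfrak C$ of nonempty proper subsets of $[U]$ whose union is $[U]$. Thus no server is trusted. We require

$$\text{[Correctness]}\qquad H(W_\Sigma\mid O_{\{u\}})=0,\qquad u\in[U],\tag{2}$$

$$\text{[Security]}\qquad I(O_{\mathcal C};W\mid W_\Sigma,W_{\mathcal T},Z_{\mathcal T})=0,\qquad \mathcal C\in\mathfrak C,\ \mathcal T\subseteq\mathcal K,\ |\mathcal T|\le T.\tag{3}$$

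The rates are

$$R_X=\frac{L_X}{L},\qquad R_{Y_u}=\frac1L\sum_{j:u_j=u}\ell_j,\qquad R_Z=\frac{L_Z}{L},\qquad R_{Z_\Sigma}=\frac{L_{Z_\Sigma}}{L}.$$

A tuple is achievable if some scheme satisfying (2) and (3) has rates no larger than it. The optimal region $\mathcal R^*$ is the closure of the set of achievable tuples. We write $R_Y$ for a common bound on all $R_{Y_u}$.

A protocol has *one round* if each $M_j$ depends only on the messages of the sender's own users. The model of [6] is one round of full broadcast, with $V_u=V$ and $\mathfrak C$ consisting of the singletons.

## III. Main Result

An *aggregation tree* $\tau$ is a rooted spanning tree on $[U]$ in which every non-root server $u$ is assigned a channel on which $u$ can send and its parent listens. By connectivity, every server is the root of such a tree. Let $x^\tau_e$ be the number of servers assigned channel $e$, and let $p^\tau\in\{0,1\}^U$ indicate the root. Define

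$$\mathcal P=\operatorname{conv}\{(x^\tau,p^\tau):\tau\text{ is an aggregation tree}\}.$$

For a vector $b=(b_{u,e})_{e\in\mathcal E,\,u\in\mathcal S_e}$ and a set $\mathcal D\subseteq[U]$, put

$$b^{\rm in}(\mathcal D)=\sum_{e\in\mathcal E_{\mathcal D}}\ \sum_{u\in\mathcal S_e\setminus\mathcal D}b_{u,e}.$$

**Theorem 1.** *Consider a connected undirected or local-broadcast network, and suppose that*

$$T\le T_0\triangleq\min_{\mathcal C\in\mathfrak C}\sum_{u\notin\mathcal C}(V_u-1).\tag{4}$$

*Over every field $\mathbb F_q$, a tuple belongs to $\mathcal R^*$ if and only if $R_X\ge1$, $R_Z\ge1$, and there are $(x,p)\in\mathcal P$ and $b\ge0$ such that*

$$R_{Z_\Sigma}\ge T+K_{\mathcal C}-|\mathcal C|+x(\mathcal E_{\mathcal C}),\qquad\mathcal C\in\mathfrak C,\tag{5}$$

$$R_{Y_u}\ge1-p_u+\sum_{e:\,u\in\mathcal S_e}b_{u,e},\qquad u\in[U],\tag{6}$$

$$p(\mathcal D)+b^{\rm in}(\mathcal D)\ge1,\qquad\emptyset\ne\mathcal D\subseteq[U].\tag{7}$$

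Here $x_e$ is the rate of masked partial sums on channel $e$, and $p_u$ is the fraction of the sum first computed at server $u$. The vector $b$ is the traffic that distributes the finished sum, which needs no key.

Setting every $b_{u,e}=1$ satisfies (7). Hence, under (4), the minimum source key rate is

$$R^*_{Z_\Sigma}=T+\min_{(x,p)\in\mathcal P}\ \max_{\mathcal C\in\mathfrak C}\big(K_{\mathcal C}-|\mathcal C|+x(\mathcal E_{\mathcal C})\big).$$

For a point-to-point graph with $V_u=V$ and singleton coalitions, this equals $V+T-1+\Delta^*$. The number $\Delta^*$ is the least possible maximum expected degree of a random spanning tree of the graph.

**Corollary 1.** *Let $V_u=V$, let $\mathfrak C$ consist of the singletons, and let $T\le(U-1)(V-1)$. In each case below, the optimal region is given by $R_X\ge1$, $R_Z\ge1$ and the displayed inequalities.*

*(a) Each server broadcasts to its neighbors in a $d$-regular, $d$-vertex-connected graph:*

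$$R_Y\ge\frac{(d+1)(U-1)}{dU},\qquad R_{Z_\Sigma}\ge V+T-1+\frac{(d+1)(U-1)}{U}.$$

*(b) The network is point-to-point and has a Hamiltonian cycle:*

$$R_Y\ge2-\frac2U,\qquad R_{Z_\Sigma}\ge V+T+1-\frac2U.$$

*(c) Five servers lie on a line, and each broadcasts to its neighbors:*

$$R_Y\ge\frac32,\qquad R_{Z_\Sigma}\ge V+T+1,\qquad R_Y+R_{Z_\Sigma}\ge V+T+3.$$

Part (a) includes rings and hypercubes, and it reduces to (1) at $d=U-1$. For $(U,V,T)=(100,10,5)$, full broadcast needs source key rate $113$. A ring of point-to-point links needs only $15.98$, with $R_Y=1.98$. In part (c), unlike in (1), the server rate and the key rate cannot be minimized together.

The next two statements do not assume (4).

**Theorem 2.** *Let $V_u=V$, let $\mathfrak C$ consist of all sets of $S$ servers, where $1\le S<U$, and let $T\ge0$ be arbitrary. Put*

$$\kappa_1=\min\{SV+T+U-S-1,\;UV-1\},\qquad\kappa_0=\min\{SV+T,\;UV-1\}.$$

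*Over every field, the optimal region is given by $R_X\ge1$, $R_Z\ge1$ and the following inequalities.*

*(a) Under full broadcast, $R_Y\ge1$ and $R_{Z_\Sigma}\ge\kappa_1$. One round suffices.*

*(b) On the complete point-to-point network,*

$$R_Y\ge2-\frac2U,\qquad R_{Z_\Sigma}\ge\frac SU\,\kappa_1+\Big(1-\frac SU\Big)\kappa_0.$$

*Two rounds suffice, whereas every one-round protocol needs $R_{Z_\Sigma}\ge\kappa_1$.*

**Proposition 1.** *For a connected local-broadcast network and any $T\ge0$, let $\kappa=T+\max_{\mathcal C\in\mathfrak C}(K_{\mathcal C}-|\mathcal C|+|\mathcal E_{\mathcal C}|)$. Then*

$$\min\{\kappa-1,K-1\}\le R^*_{Z_\Sigma}\le\min\{\kappa,K-1\}.$$

## IV. Achievability Proof of Theorem 1

We begin with a small case that shows where the saving in key comes from.

### A. Achievability Proof of Example 1

**Example 1.** Let $(U,V,T)=(3,2,0)$ with singleton coalitions. Full broadcast needs source key rate $3$. We achieve $7/3$ on a triangle of point-to-point links, over any field.

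Take $L=3$. Superscripts index symbol positions, and server and position indices are read cyclically in $\{1,2,3\}$. The source key consists of seven independent uniform symbols $N_0$, $N_1,N_2,N_3$ and $N'_1,N'_2,N'_3$. Set

$$Z^{(r)}_{u,1}=N_r,\qquad Z^{(r)}_{u,2}=-N_r+\begin{cases}N_0,&u=r,\\ N'_r,&u=r+1,\\ -N_0-N'_r,&u=r+2.\end{cases}$$

Users send $X_i=W_i+Z_i$. Each server $u\ne r$ sends $X^{(r)}_{u,1}+X^{(r)}_{u,2}$ to server $r$. The keys in each position add to zero, so server $r$ obtains $W_\Sigma^{(r)}$ and sends it to the other two servers. The rates are $(R_X,R_Y,R_Z,R_{Z_\Sigma})=(1,\frac43,1,\frac73)$.

The view of server $k$ is a function of $W_\Sigma$ and the seven symbols

$$X^{(r)}_{k,1}\ \ (r\in[3]),\qquad X^{(r)}_{k,1}+X^{(r)}_{k,2}\ \ (r\in[3]),\qquad X^{(k)}_{k+1,1}+X^{(k)}_{k+1,2}.$$

Their masks are $N_1,N_2,N_3$, then $N_0,\ N'_{k-1},\ -N_0-N'_{k-2}$ in some order, and finally $N'_k$. These masks are independent and uniform. Hence the seven symbols are independent of $W$, and (3) holds.

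### B. General Achievability Proof of Theorem 1

Fix aggregation trees $\tau_1,\dots,\tau_n$, with repetitions allowed. Steps 1–3 are valid for every $T$. Put $\nu=(K-1)n$ and

$$\rho=\max_{\mathcal C\in\mathfrak C}\ \sum_{s=1}^n\min\big\{K-1,\ T+K_{\mathcal C}-|\mathcal C|+x^{\tau_s}(\mathcal E_{\mathcal C})\big\}.\tag{8}$$

Note that $\rho\le\nu$. Let $m=\nu^3+1$, let $\theta$ have degree $m$ over $\mathbb F_q$, and let $\mathbb F=\mathbb F_q(\theta)$. Take $L=nm$ and regard each input as $n$ symbols of $\mathbb F$. This identification preserves addition.

**Step 1: Keys.** The source key consists of independent uniform symbols $N_1,\dots,N_\rho\in\mathbb F$. Each user receives $n$ key symbols. Number the key symbols of the first $K-1$ users by $i=0,\dots,\nu-1$, and let symbol $i$ be

$$\sum_{j=1}^{\rho}\theta^{ij}N_j.$$

The key of the last user is minus the sum of the other keys. Users send $X_i=W_i+Z_i$. Thus $R_X=R_Z=1$ and $R_{Z_\Sigma}=\rho/n$.

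The following rank argument is due to Gabizon and Raz [12].

**Lemma 1.** *Let $G=(\theta^{ij})_{0\le i<\nu,\,1\le j\le\rho}$. If $B\in\mathbb F_q^{r\times\nu}$ has rank $r\le\rho$, then $BG$ has rank $r$ over $\mathbb F$.*

*Proof.* After row operations over $\mathbb F_q$, the polynomials $g_a(z)=\sum_iB_{a,i}z^i$ have degrees $\delta_1<\dots<\delta_r$. The first $r$ columns of $BG$ have determinant $\Phi(\theta)$, where

$$\Phi(z)=\det\big(g_a(z^j)\big)_{a,j\in[r]}\in\mathbb F_q[z].$$

The term of a permutation $\omega$ has degree $\sum_a\omega(a)\delta_a$, and the identity is the unique permutation maximizing this sum. So $\Phi\ne0$ and $\deg\Phi\le\nu^3<m$. Therefore $\Phi(\theta)\ne0$. ∎

**Step 2: Aggregation.** Position $s$ is aggregated along $\tau_s$, starting from the leaves. Server $u$ computes

$$\sigma_u=\sum_{v\in[V_u]}X^{(s)}_{u,v}+\sum_{u'\text{ a child of }u}\sigma_{u'}.\tag{9}$$

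Unless it is the root, it sends $\sigma_u$ on its assigned channel. The root obtains $W_\Sigma^{(s)}$. All later messages will be functions of $W_\Sigma$.

**Step 3: Security.** Fix $\mathcal C\in\mathfrak C$ and $\mathcal T$ with $|\mathcal T|\le T$. Let $\Lambda$ be the linear map that takes $X\in\mathbb F^{Kn}$ to $X_{\mathcal K_{\mathcal C}\cup\mathcal T}$ together with the partial sums sent on $\mathcal E_{\mathcal C}$. Let $\mathcal Z\subset\mathbb F^{Kn}$ be the space of arrays whose entries add to zero in every position.

We first bound the rank of $\Lambda$ on $\mathcal Z$. On this space, the value (9) at a root is zero. For $u\in\mathcal C$, the partial sums of the children of $u$ are sent on $\mathcal E_{\mathcal C}$, and so is $\sigma_u$ unless $u$ is the root. By (9), coordinate $(u,1)$ is therefore a linear combination of partial sums sent on $\mathcal E_{\mathcal C}$ and the coordinates $(u,v)$ with $v\ge2$. So the outputs in position $s$ are spanned by

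- at most $T$ coordinates indexed by $\mathcal T$;
- the $K_{\mathcal C}-|\mathcal C|$ coordinates $(u,v)$ with $u\in\mathcal C$ and $v\ge2$;
- the $x^{\tau_s}(\mathcal E_{\mathcal C})$ partial sums sent on $\mathcal E_{\mathcal C}$.

Their rank is also at most $K-1$. By (8), $\dim\Lambda(\mathcal Z)\le\rho$.

Use the entries of the first $K-1$ users as coordinates on $\mathcal Z$. In these coordinates, $\Lambda|_{\mathcal Z}$ has a matrix over $\mathbb F_q$. Lemma 1, applied to a basis of its rows, shows that the image $\Lambda Z$ of the key array is uniform on all of $\Lambda(\mathcal Z)$.

Given $W=w$, the vector $\Lambda X$ is thus uniform on $\Lambda(w+\mathcal Z)$. This coset depends only on the sum of the inputs, so $I(\Lambda X;W\mid W_\Sigma)=0$. The pair $(O_{\mathcal C},Z_{\mathcal T})$ is a function of $(\Lambda X,W_\Sigma,W_{\mathcal T})$. Hence

$$I(O_{\mathcal C},Z_{\mathcal T};W\mid W_\Sigma,W_{\mathcal T})\le I(\Lambda X;W\mid W_\Sigma,W_{\mathcal T})=0,$$

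and (3) follows from the chain rule.

**Step 4: Distributing the sum.** Let $(x,p)\in\mathcal P$ and $b\ge0$ satisfy (7), and write $(x,p)=\sum_\tau\lambda_\tau(x^\tau,p^\tau)$ as a convex combination. The feasible pairs $(\lambda,b)$ form a rational polyhedron, in which rational points are dense. Since $\mathcal R^*$ is closed, we may assume that $\lambda$ and $b$ are rational with common denominator $n_0$.

Take $n=\mu n_0$ for a positive integer $\mu$, and use tree $\tau$ in $\lambda_\tau n$ positions. By (8), the source key rate is at most the largest right-hand side of (5). After Step 2, server $u$ has sent $(1-p_u)n$ symbols and holds $p_un$ of the $n$ symbols of $W_\Sigma$.

We use the multicast theorem of network coding [13], [14], in the following form. Suppose that, in an acyclic network with integer capacities, every cut between the source and any sink has capacity at least $n$. Then, over any field with more elements than there are sinks, a linear code delivers $n$ source symbols to every sink. Our field satisfies $|\mathbb F|>U$.

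Run $\mu+U-1$ further rounds. In each, server $u$ sends $n_0b_{u,e}$ symbols on channel $e$. Represent these rounds by an acyclic network with a source, nodes $\langle u,t\rangle$ for $0\le t\le\mu+U-1$, and the following arcs:

- an arc of capacity $p_un$ from the source to $\langle u,0\rangle$;
- an arc of capacity $n$ from $\langle u,t-1\rangle$ to $\langle u,t\rangle$;
- for $u\in\mathcal S_e$, an arc of capacity $n_0b_{u,e}$ from $\langle u,t-1\rangle$ to an auxiliary node $\langle u,e,t\rangle$, and arcs of capacity $n$ from that node to each $\langle u',t\rangle$ with $u'\in\mathcal L_e$.

The sinks are the $U$ nodes of the last layer.

Consider a cut between the source and a sink. We may assume that it contains no arc of capacity $n$. Let $\mathcal D_t$ be the set of servers $u$ with $\langle u,t\rangle$ on the sink side. Then $\mathcal D_0\supseteq\mathcal D_1\supseteq\cdots$, and the last set is nonempty. So $\mathcal D_{t-1}=\mathcal D_t$ in at least $\mu$ rounds. By (7), each such round contributes at least

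$$n_0\,b^{\rm in}(\mathcal D_t)\ge n_0\big(1-p(\mathcal D_t)\big)\ge n_0\big(1-p(\mathcal D_0)\big).$$

The source arcs contribute $np(\mathcal D_0)$, so the cut has capacity at least $n$.

A linear multicast code therefore exists. Exactly $n$ symbols leave the source, so they are an invertible transform of its message. We may take them to be the sum symbols that the servers already hold. Every server then recovers $W_\Sigma$, and every message in this step is a function of $W_\Sigma$. The rate of server $u$ is

$$1-p_u+\frac{\mu+U-1}{\mu}\sum_eb_{u,e}.$$

Letting $\mu\to\infty$ completes the achievability proof. ∎

## V. Converse Proof of Theorem 1

Fix a scheme satisfying (2) and (3). We single out the first user of each cluster and condition on everything else. Let

$$A_u=W_{u,1},\qquad Q=\big(Z_\Sigma,\{W_{u,v}\}_{u\in[U],\,v\ge2}\big),\qquad f(\mathcal F)=\frac1LH(Y_{\mathcal F}\mid W_\Sigma,Q).$$

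Given $Q$, the second hop is a deterministic protocol. Its inputs $A_1,\dots,A_U$ are independent and uniform, and every server computes their sum.

### A. Converse Proof of Example 1

We use two facts proved below. By (12), $R_{Z_\Sigma}\ge1+f(\mathcal E_{\{k\}})$ for each server $k$. By Lemma 3, $f(\mathcal E)=2$. Every link of the triangle is heard by two servers, so Shearer's inequality [15] gives

$$\sum_{k=1}^3f(\mathcal E_{\{k\}})\ge2f(\mathcal E)=4.$$

Hence $R_{Z_\Sigma}\ge7/3$. On a general network, uniform averaging over servers need not be tight, and Lemma 5 takes its place.

### B. General Converse Proof of Theorem 1

None of the lemmas in this section assumes (4). The first extends the key-counting argument of [6] to interactive views.

**Lemma 2.** *Every user $i$ has $H(X_i)\ge L$ and $H(Z_i)\ge L$. Moreover, let $\mathcal C\in\mathfrak C$ and let $\mathcal T$ be a proper subset of $\mathcal K\setminus\mathcal K_{\mathcal C}$ with $|\mathcal T|\le T$. Then*

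$$H(Z_\Sigma)\ge(|\mathcal T|+K_{\mathcal C})L+H\big(Y_{\mathcal E_{\mathcal C}}\mid W_\Sigma,W_{\mathcal T\cup\mathcal K_{\mathcal C}},Z_\Sigma\big).\tag{10}$$

*Proof.* Fix a value of $Z_\Sigma$ of positive probability. Suppose two values of $W_i$ gave the same $X_i$. With the other inputs fixed, they would give the same views but different sums, contrary to (2). So $X_i$ and $W_i$ determine each other given $Z_\Sigma$. In particular, $H(X_i)\ge L$.

Let $i\notin\mathcal T'$, where $|\mathcal T'|\le T$ and $\mathcal T'\cup\{i\}\ne\mathcal K$. Some coalition observes $X_i$, so (3) gives the first equality in

$$\begin{aligned}H(Z_i\mid Z_{\mathcal T'})&\ge H(X_i\mid W,Z_{\mathcal T'})=H(X_i\mid W_\Sigma,W_{\mathcal T'},Z_{\mathcal T'})\\&\ge H(X_i\mid W_\Sigma,W_{\mathcal T'},Z_\Sigma)=H(W_i\mid W_\Sigma,W_{\mathcal T'})=L.\end{aligned}$$

Taking $\mathcal T'=\emptyset$ gives $H(Z_i)\ge L$, and the chain rule gives $H(Z_{\mathcal T})\ge|\mathcal T|L$.

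The view $O_{\mathcal C}$ is a function of $(W,Z_\Sigma)$. Using (3) again,

$$\begin{aligned}H(Z_\Sigma\mid Z_{\mathcal T})&\ge H(O_{\mathcal C}\mid W,Z_{\mathcal T})=H(O_{\mathcal C}\mid W_\Sigma,W_{\mathcal T},Z_{\mathcal T})\\&\ge H(O_{\mathcal C}\mid W_\Sigma,W_{\mathcal T},Z_\Sigma)\\&=H(W_{\mathcal K_{\mathcal C}},Y_{\mathcal E_{\mathcal C}}\mid W_\Sigma,W_{\mathcal T},Z_\Sigma).\end{aligned}$$

Some user lies outside $\mathcal T\cup\mathcal K_{\mathcal C}$, so $H(W_{\mathcal K_{\mathcal C}}\mid W_\Sigma,W_{\mathcal T},Z_\Sigma)=K_{\mathcal C}L$. Adding the bound on $H(Z_{\mathcal T})$ proves (10). ∎

The next lemma uses the cut-and-paste property of deterministic protocols [16].

**Lemma 3.** *Let $\mathcal F\subseteq\mathcal E$. Suppose $[U]$ is partitioned into $c\ge2$ nonempty parts so that every channel outside $\mathcal F$ has all its listeners in one part. Then $(Y_{\mathcal F},Q)$ determines $\sum_{u\in\mathcal D}A_u$ for every part $\mathcal D$, and $f(\mathcal F)\ge c-1$. In particular, $(Y_{\mathcal E},Q)$ determines $A_{[U]}$, and $f(\mathcal E)=U-1$.*

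*Proof.* Fix $Q$ and a part $\mathcal D$. Let $a$ and $a'$ be values of $A_{[U]}$ that produce the same $Y_{\mathcal F}$. Let $a''$ agree with $a'$ on $\mathcal D$ and with $a$ elsewhere.

We claim that, in the run on $a''$, the servers in $\mathcal D$ have the same views as under $a'$, and the others have the same views as under $a$. This holds after the first hop. If it holds before step $j$, then $u_j$ sends the same message as in its own reference run. If $e_j\in\mathcal F$, that message is the same in both reference runs. If $e_j\notin\mathcal F$, all listeners lie in the sender's part. In either case the claim holds after step $j$.

A server outside $\mathcal D$ thus decodes the same sum under $a$ and $a''$. Hence $\sum_{u\in\mathcal D}a_u=\sum_{u\in\mathcal D}a'_u$. The $c$ part sums have entropy $(c-1)L$ given $(W_\Sigma,Q)$, so $f(\mathcal F)\ge c-1$.

For the last assertion, use the partition into singletons together with $H(A_{[U]}\mid W_\Sigma,Q)=(U-1)L$. ∎

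We now read the variables $p$ and $b$ off the protocol. Define

$$\xi_j=\frac1LH(M_j\mid M_{[j-1]},W_\Sigma,Q),\qquad p_u=1-\sum_{j:u_j=u}\xi_j,\qquad b_{u,e}=\sum_{j:(u_j,e_j)=(u,e)}\Big(\frac{\ell_j}{L}-\xi_j\Big).$$

By the chain rule, and because conditioning reduces entropy,

$$f(\mathcal F)\ge\sum_{j:e_j\in\mathcal F}\xi_j,\qquad\mathcal F\subseteq\mathcal E.\tag{11}$$

**Lemma 4.** *The vector $p$ is a probability distribution, $b\ge0$, and (6) and (7) hold.*

*Proof.* We have $b\ge0$ because $\xi_j\le\ell_j/L$, and (6) holds with equality by definition. Lemma 3 gives $\sum_j\xi_j=U-1$, so $\sum_up_u=1$.

If $u_j=u$, then $M_j$ is a function of $(A_u,Q,M_{[j-1]})$. Therefore

$$L(1-p_u)=\sum_{j:u_j=u}I(M_j;A_u\mid M_{[j-1]},W_\Sigma,Q)\le I(M_{[J]};A_u\mid W_\Sigma,Q)\le L,$$

which gives $p_u\ge0$.

For a nonempty $\mathcal D\subseteq[U]$, let $\mathcal I=\{j:u_j\notin\mathcal D,\ e_j\in\mathcal E_{\mathcal D}\}$. The steps that use $\mathcal E_{\mathcal D}$ are those in $\mathcal I$ and those whose sender is in $\mathcal D$. By induction on the steps, $(A_{\mathcal D},M_{\mathcal I},Q)$ determines $Y_{\mathcal E_{\mathcal D}}$. By (2), it then determines $W_\Sigma$. With (11), this gives

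$$|\mathcal D|+\sum_{j\in\mathcal I}\frac{\ell_j}{L}\ \ge\ \frac1LH(W_\Sigma,Y_{\mathcal E_{\mathcal D}}\mid Q)\ =\ 1+f(\mathcal E_{\mathcal D})\ \ge\ 1+\sum_{j\in\mathcal I}\xi_j+|\mathcal D|-p(\mathcal D).$$

Rearranging yields (7). ∎

The following lemma is the main step. For undirected networks it is an instance of discrete separation between a submodular and a supermodular function [17]. We prove it directly by the greedy method.

**Lemma 5.** *On a connected undirected or local-broadcast network, there is an $x$ such that $(x,p)\in\mathcal P$ and $x(\mathcal F)\le f(\mathcal F)$ for all $\mathcal F\subseteq\mathcal E$.*

*Proof.* Consider first a local-broadcast network. Every aggregation tree satisfies $x^\tau_u=1-p^\tau_u$, and every root is possible. So the choice $x_u=1-p_u$ gives $(x,p)\in\mathcal P$. Since $x_u=\sum_{j:e_j=u}\xi_j$, the required inequalities are (11).

Now let the network be undirected. An aggregation tree can be re-rooted anywhere without changing $x^\tau$. It therefore suffices to find $x\in\operatorname{conv}\{x^\tau\}$ satisfying the inequalities. By the minimax theorem, it is enough to show the following: for every probability vector $(\alpha_{\mathcal F})_{\mathcal F\subseteq\mathcal E}$, some tree $\tau$ has

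$$\sum_{\mathcal F}\alpha_{\mathcal F}\,x^\tau(\mathcal F)\le\sum_{\mathcal F}\alpha_{\mathcal F}\,f(\mathcal F).$$

Put $w_e=\sum_{\mathcal F\ni e}\alpha_{\mathcal F}$. Name the channels $1,\dots,h$ so that $w_1\ge\dots\ge w_h$, and set $w_{h+1}=0$. Let $c_i$ be the number of connected components left when channels $1,\dots,i$ are deleted.

By Lemma 3, $f([i])\ge c_i-1$, the case $c_i=1$ being trivial. The chain rule in the order of the channels gives

$$f(\mathcal F)\ge\sum_{i\in\mathcal F}\big(f([i])-f([i-1])\big).$$

Averaging over $\mathcal F$ and summing by parts,

$$\sum_{\mathcal F}\alpha_{\mathcal F}f(\mathcal F)\ge\sum_{i=1}^h(w_i-w_{i+1})f([i])\ge\sum_{i=1}^h(w_i-w_{i+1})(c_i-1).$$

Build $\tau$ from the empty forest on $[U]$ by processing the channels in the order $h,h-1,\dots,1$. For channel $i$, keep adding edges between its members, labeled $i$, as long as this is possible without creating a cycle.

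After channels $h,\dots,i+1$ have been processed, the forest has $c_i$ components. At the end it is a spanning tree, and any choice of root makes it an aggregation tree. Exactly $c_i-1$ of its edges have labels in $[i]$, so

$$\sum_{\mathcal F}\alpha_{\mathcal F}x^\tau(\mathcal F)=\sum_{i=1}^hw_ix_i^\tau=\sum_{i=1}^h(w_i-w_{i+1})(c_i-1).$$

This proves the lemma. ∎

We can now finish the converse. Lemma 2 gives $R_X\ge1$ and $R_Z\ge1$, and Lemma 4 gives (6) and (7).

Let $\mathcal C\in\mathfrak C$. Choose $\mathcal T$ to consist of $\min\{T,T_0\}$ users $(u,v)$ with $u\notin\mathcal C$ and $v\ge2$. The last term of (10) is then at least

$$H(Y_{\mathcal E_{\mathcal C}}\mid W_\Sigma,Q,A_{\mathcal C})\ge Lf(\mathcal E_{\mathcal C})-|\mathcal C|L.$$

Consequently,

$$R_{Z_\Sigma}\ge\min\{T,T_0\}+K_{\mathcal C}-|\mathcal C|+f(\mathcal E_{\mathcal C}).\tag{12}$$

Under (4), Lemma 5 turns (12) into (5), with the same $x$ for every coalition. The region in Theorem 1 is a projection of a polyhedron and hence closed, so it contains $\mathcal R^*$. ∎

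## VI. Proofs of Corollary 1, Proposition 1 and Theorem 2

We first record two averaging bounds. Suppose every channel has exactly $d+1$ listeners. Summing (7) over singletons gives $1+d\sum_{u,e}b_{u,e}\ge U$. Summing (6) over servers then gives the first inequality below. The second follows from $\sum_ux(\mathcal E_{\{u\}})=(d+1)(U-1)$.

$$R_Y\ge\frac{(d+1)(U-1)}{dU},\qquad\max_ux(\mathcal E_{\{u\}})\ge\frac{(d+1)(U-1)}{U}.\tag{13}$$

By Lemma 4, the bound on $R_Y$ holds for every $T$. For local broadcast we abbreviate $b_{u,u}$ to $b_u$.

### A. Proof of Corollary 1

The converses of (a) and (b) follow from (5) and (13), with $d=1$ in (b). For achievability, note that (7) always holds for $\mathcal D=[U]$, so only proper subsets need checking.

*(a)* Take $p_u=1/U$, $x_u=1-1/U$ and $b_u=(U-1)/(dU)$. The outside neighbors of a nonempty proper set $\mathcal D$ either form its whole complement or separate the graph. In the first case (7) holds because $b_u\ge1/U$. In the second case there are at least $d$ of them, so $b^{\rm in}(\mathcal D)\ge1-1/U$, and (7) holds again. Substituting in (5) and (6) gives the stated rates.

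*(b)* Orient a Hamiltonian cycle. For each root, use the directed Hamiltonian path along the cycle that ends at that root, with weight $1/U$. Then $p_u=1/U$, and $x_e=1-1/U$ on the links of the cycle. Let $b_{u,e}=1-1/U$ on the link from $u$ to its successor, and let $b$ be zero elsewhere. The cycle enters every nonempty proper set, so (7) holds. Again (5) and (6) give the stated rates.

*(c)* Number the servers along the line. Condition (7) for $\{1\}$ gives $b_2\ge1-p_1$, so $R_Y\ge2-p_1-p_2$. Symmetrically, $R_Y\ge2-p_4-p_5$. Adding these gives $R_Y\ge3/2$. Server 4 hears channels 3, 4 and 5, so (5) gives

$$R_{Z_\Sigma}\ge V+T+1+p_1+p_2.$$

The other two claimed inequalities follow.

The corner $(R_Y,R_{Z_\Sigma})=(2,\,V+T+1)$ is attained by $p_3=1$ and $b=(0,1,1,1,0)$. Here (7) holds because a nonempty set that avoids server 3 has an outside neighbor in $\{2,3,4\}$.

The corner $(\frac32,\,V+T+\frac32)$ is attained by $p_2=p_4=\frac12$ and $b=(0,1,\frac12,1,0)$. To check (7), consider three cases. A set containing both 2 and 4 has $p(\mathcal D)=1$. A set containing exactly one of them has $p(\mathcal D)=\frac12$ and $b^{\rm in}(\mathcal D)\ge\frac12$. A nonempty set containing neither has 2 or 4 as an outside neighbor. Convexity gives the rest of the region. ∎

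### B. Proof of Proposition 1

For the upper bound, apply Steps 1–3 with one tree and then forward the sum to all servers. Since $x^\tau(\mathcal E_{\mathcal C})\le|\mathcal E_{\mathcal C}|$, the bound follows from (8).

For the lower bound, fix $\mathcal C\in\mathfrak C$. Let $\mathcal N=\mathcal E_{\mathcal C}\setminus\mathcal C$ be the set of outside servers that $\mathcal C$ hears. It is nonempty by connectivity. Let $\mathcal T$ consist of $\min\{T,\,K-K_{\mathcal C}-|\mathcal N|\}$ users outside $\mathcal K_{\mathcal C}$, none of them of the form $(u,1)$ with $u\in\mathcal N$.

By induction on the steps, $(Y_{\mathcal E_{\mathcal C}},Q,A_{[U]\setminus\mathcal N})$ determines all messages. By Lemma 3, it then determines $A_{\mathcal N}$. The last term of (10) is therefore at least

$$H(A_{\mathcal N}\mid W_\Sigma,Q,A_{[U]\setminus\mathcal N})=(|\mathcal N|-1)L.$$

Thus $R_{Z_\Sigma}\ge\min\{T+K_{\mathcal C}+|\mathcal N|-1,\ K-1\}$. Since $|\mathcal N|=|\mathcal E_{\mathcal C}|-|\mathcal C|$, maximizing over $\mathcal C$ completes the proof. ∎

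### C. Achievability Proof of Theorem 2

Apply Steps 1–3 with $n=U$, where $\tau_s$ is the star rooted at server $s$. In a second round, each root sends its symbol of $W_\Sigma$ directly to the other servers.

Under full broadcast, each server sends $U$ symbols, so $R_Y=1$. Every star has $x^{\tau_s}(\mathcal E_{\mathcal C})=U-1$, so (8) gives key rate $\kappa_1$. To obtain one round, let each root broadcast its masked cluster sum in place of the total. Given the other broadcasts in that position, these two symbols determine each other, so all views are equivalent.

On the point-to-point network, each server sends $2(U-1)$ symbols, so $R_Y=2-2/U$. We have $x^{\tau_s}(\mathcal E_{\mathcal C})=U-1$ for $s\in\mathcal C$, and $x^{\tau_s}(\mathcal E_{\mathcal C})=S$ otherwise. Hence $\rho=S\kappa_1+(U-S)\kappa_0$, as required.

### D. Converse Proof of Theorem 2

Lemma 2 and (13) give the bounds on $R_X$, $R_Z$ and $R_Y$. Proposition 1 gives the key bound in (a). It remains to prove the key bounds in (b).

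Put $a=U-S-1$, and note that $T_0=(U-S)(V-1)$. A uniformly random set of $S$ servers misses a given link with probability $(U-S)a/(U(U-1))$. The vector $x$ of Lemma 5 has total weight $U-1$. So some $\mathcal C\in\mathfrak C$ satisfies

$$f(\mathcal E_{\mathcal C})\ge x(\mathcal E_{\mathcal C})\ge U-1-\frac{(U-S)a}{U}=S+\frac{Sa}{U}.\tag{14}$$

Fix this coalition.

*Case 1: $T\le T_0$.* Here $\kappa_0=SV+T$ and $\kappa_1=\kappa_0+a$. The bound follows from (12) and (14).

*Case 2: $T=T_0+t$ with $1\le t\le a$.* Here $\kappa_0=SV+T$ and $\kappa_1=\kappa_0+a-t$. We use the symmetrization behind Han's inequality [18].

Let $Q'=(W_\Sigma,Q,A_{\mathcal C})$. Write $\mathbb E$ for the average over all orderings $k_1,\dots,k_{a+1}$ of the servers outside $\mathcal C$. For $0\le s\le a$, define

$$\phi(s)=\frac1L\,\mathbb E\,H(Y_{\mathcal E_{\mathcal C}}\mid Q',A_{k_1},\dots,A_{k_s}).$$

By (14), $\phi(0)\ge f(\mathcal E_{\mathcal C})-S\ge Sa/U$.

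For $1\le s\le a$, the variable $A_{k_s}$ is uniform given $(Q',A_{k_1},\dots,A_{k_{s-1}})$, because $A_{k_{a+1}}$ remains hidden. Expanding a mutual information in two ways gives

$$\phi(s-1)-\phi(s)=1-\frac1L\,\mathbb E\,H(A_{k_s}\mid Y_{\mathcal E_{\mathcal C}},Q',A_{k_1},\dots,A_{k_{s-1}}).$$

The average on the right is nonincreasing in $s$, by symmetry of the orderings and because conditioning reduces entropy. So $\phi$ is concave. Since $\phi(a)\ge0$,

$$\phi(t)\ge\Big(1-\frac ta\Big)\phi(0)\ge\frac{S(a-t)}{U}.$$

For each ordering, let $\mathcal T$ consist of all users $(u,v)$ with $u\notin\mathcal C$ and $v\ge2$, together with $(k_1,1),\dots,(k_t,1)$. This set has size $T$ and omits $(k_{a+1},1)$. Averaging (10) over the orderings gives

$$R_{Z_\Sigma}\ge SV+T+\phi(t)\ge\kappa_0+\frac SU(\kappa_1-\kappa_0).$$

*Case 3: $T>T_0+a$.* Here $\kappa_0=\kappa_1=UV-1$. The scheme is also secure against $T_0+a$ users, and the preceding cases give the bound $UV-1$ for that value.

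Finally, suppose the protocol has one round. Given $Q$, the messages from a server $u$ to another server $k$ must determine $A_u$. Otherwise a change in $A_u$ alone could alter the sum without altering the view of $k$. Hence $(Y_{\mathcal E_{\mathcal C}},W_\Sigma,Q)$ determines $A_{[U]}$, and $f(\mathcal E_{\mathcal C})=U-1$. Inequality (12) then reads $R_{Z_\Sigma}\ge\kappa_1$. ∎

## VII. Conclusion

For connected undirected and local-broadcast networks with $T\le T_0$, aggregation along a mixture of spanning trees, followed by coded multicast of the sum, attains the entire optimal region. The source key must cover the partial sums that a coalition hears. This explains the term linear in $U$ in (1): under full broadcast, every server hears every partial sum.

For $T>T_0$, the colluding users can include whole clusters. In this range we settled the two fully connected networks with equal clusters and threshold coalitions, and we determined the local-broadcast key rate to within one. The exact region for general networks in this range remains open, as does the case of general directed point-to-point links.
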